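# Vanilla Feedforward Neural Networks as an Exact Representation of Flow Maps and Homeomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedforward networks whose width equals the dimension $d$ are known to approximate flow maps when the depth grows with the accuracy. We show that both the error and the growth in depth disappear if the activation is adapted to the target. For $d\ne2,4$, every homeomorphism of $\mathbb R^d$ coincides on any compact set with a network of width $d$ and depth $L(d)$ that has one continuous, strictly increasing activation. Up to orientation, the weights are integer matrices fixed in advance. This is a Kolmogorov–Arnold theorem in which every layer is invertible. In dimensions 2 and 4 the statement is false, and exactly one more neuron per layer is needed.

## 1 Introduction

A deep network can be read as a dynamical system in which depth plays the role of time. Duan, Li, Ji and Cai [1] showed that this reading does not depend on skip connections. They split a differential equation into steps that change one coordinate each, and thereby approximate every flow map in $\mathbb R^d$ by an invertible leaky-ReLU network of width $d$. Their construction leaves an error, and its depth grows as the error decreases. They leave open how much depth is required and what other activations can do.

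For real-valued functions, a classical theorem has neither defect. Kolmogorov and Arnold [2] write every continuous function on a cube as a superposition, of fixed size, of sums and univariate functions. Their formula uses $2d+1$ hidden variables and non-monotone outer functions, so it is not a composition of invertible layers. This suggests the following question.

> *Is every flow map in $\mathbb R^d$, or even every homeomorphism, exactly a network of width $d$ with an increasing activation and a depth that depends only on $d$?*

**Contribution.** We settle the question for homeomorphisms in all dimensions. The answer is yes for $d\ne2,4$, with no regularity assumption on the target. For $d=2,4$ the least possible width is $d+1$. As far as we know, no exact representation at width $d\ge3$ was available even for smooth maps near the identity with unrestricted depth.

**Related works.** Teshima et al. [3] approximate diffeomorphisms by coupling flows, and Hwang [4] does so by leaky-ReLU networks of width $d$. Both use unbounded depth. For recent work on minimum widths and on rates, see [5, 6]. Bounded depth is known for approximating distributions by coupling layers [7], and for factoring diffeomorphisms into autonomous flows of general vector fields [8]. Networks of fixed size with special activations approximate continuous functions [9], but they are wider and not invertible. Compositions of maps that change one coordinate go back to Ulam's Problem 20 in the Scottish Book, which Eggleston studied in the plane [10].

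We borrow several ideas. Commutators with displacements are used as in [11], and Section 3.2 has a matrix analogue in [12]. We also use Alexander's rescaling trick, Kolmogorov's encoding of boxes by sums, and the Federer–Fleming deformation onto skeleta [13].

**Outline.** Section 2 states the results and sketches the argument. Section 3 contains the proofs. Section 4 discusses consequences and limitations, and Section 5 concludes.

## 2 Notations and main results

### 2.1 Neural networks

A vanilla network of width $w$ and depth $L$ is a map $f_L$ defined by
$$f_0(x)=W^{[0]}x+b^{[0]},\qquad f_k(x)=W^{[k]}\sigma(f_{k-1}(x))+b^{[k]},\quad 1\le k\le L, \tag{1}$$
where $f_0,\dots,f_{L-1}$ take values in $\mathbb R^w$ and $\sigma$ acts on each coordinate.

During the proof each neuron has its own activation. An *activation layer* applies an increasing homeomorphism to each coordinate. A *word* is a sequence $(W_1,\dots,W_m)$ in $SL_d(\mathbb Z)$. A tuple $p=(\sigma_0,\dots,\sigma_m)$ of activation layers gives the network
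$$N(p)=\sigma_mW_m\cdots\sigma_1W_1\sigma_0 .$$
Products denote compositions. We concatenate words in their order of application, with an identity matrix between them.

The same definitions apply on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with orientation-preserving circle homeomorphisms as activations. There the space of parameters $p$, with the uniform topology, is completely metrizable, and smooth parameters are dense. Let $G$ be the group of homeomorphisms of $\mathbb T$, and put
$$\|e\|=\max_x\operatorname{dist}(e(x),x),\qquad V(\kappa)=\{e\in G:\|e\|<\kappa\}.$$
Then $V(\kappa)^{-1}=V(\kappa)$, and the uniform distance between $f$ and $g$ is $\|fg^{-1}\|$. The support of a homeomorphism is the closure of the set of points that it moves.

### 2.2 Dynamical systems

Let $v(x,t)$ be bounded, Lipschitz in $x$ and piecewise continuous in $t$. The flow map $\phi^\tau$ of $\dot x=v(x,t)$ is an orientation-preserving homeomorphism of $\mathbb R^d$.

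A *split step* is a smooth diffeomorphism of $\mathbb R^d$ that changes only one coordinate and is increasing in it. A *bounded product* is a composition of split steps whose number is bounded in terms of $d$ alone.

### 2.3 Feedforward neural networks as an exact representation

**Theorem 1.** *Let $d\ne2,4$. There are $L$ and $W^{[0]},\dots,W^{[L]}\in SL_d(\mathbb Z)$, depending only on $d$, with the following property. For every orientation-preserving homeomorphism $f$ of $\mathbb R^d$ and every compact set $\Omega$, there are biases and an increasing homeomorphism $\sigma$ of $\mathbb R$ such that the network (1) satisfies*
$$f_L(x)=f(x)\qquad\text{for all }x\in\Omega .$$

In particular, one set of weights represents $\phi^\tau$ for all $v$ and $\tau$. For an orientation-reversing $f$, multiply $W^{[L]}$ by a reflection.

**Theorem 2.** *Consider networks of any depth with a continuous monotone activation. The least width at which they represent every homeomorphism of $\mathbb R^d$ on every compact set is $d$ if $d\ne2,4$, and $d+1$ if $d=2,4$. At this width, a depth depending only on $d$ suffices.*

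The proof of Theorem 1 has four steps.

**Step 1. Bound the number of split steps.** Every orientation-preserving diffeomorphism is a bounded product on compact sets.

**Step 2. Build a universal block.** One fixed word approximates all homeomorphisms supported in a cube, using activations supported in a fixed interval. This does not give exactness, because the activations need not converge.

**Step 3. Correct errors without adding layers.** We correct small errors by slightly changing the existing activations. Such a change acts on whole slabs, so its side effects are as large as the correction. We arrange that the side effects are known, up to an arbitrarily small remainder, before the error is known.

**Step 4. Pass the error around a cycle.** Three networks take turns. Each removes the remainder left by the previous one and cancels in advance the side effects of the next one. The activations converge, and the error tends to zero.

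## 3 Proof of the results

In Sections 3.1–3.6 we assume $d\ge3$ and $d\ne4$.

### 3.1 Preliminary facts

Besides standard differential topology [14], we use three theorems.

- **(F1)** [15] Every compactly supported homeomorphism of $\mathbb R^d$ is a uniform limit of diffeomorphisms.
- **(F2)** [16] Every orientation-preserving homeomorphism of $\mathbb R^d$ is a finite product of homeomorphisms, each equal to the identity on some nonempty open set.
- **(F3)** (Fragmentation, from [17, Theorem 5.1].) Let a compact set $K\subset\mathbb T$ be covered by open sets $U,U'$. For every $\varepsilon>0$ there is $\delta>0$ such that every $e\in V(\delta)$ supported in $K$ equals $cc'$, where $c,c'\in V(\varepsilon)$ are supported in $U,U'$, respectively.

**Lemma 1.**

*(a) A smooth map $u:\mathbb R^d\to\mathbb R^d$ with $\|Du-I\|\le1/2$ is a product of $d$ split steps.*

*(b) If a smooth map $u$ satisfies $u=\mathrm{id}$ and $Du=I$ on a compact set, it agrees near that set with such a product.*

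*(c) Given finitely many points $c$ and matrices $A_c$ of positive determinant, some bounded product equals $x\mapsto c+A_c(x-c)$ near each $c$.*

*(d) A product of $d$ split steps contracts a given cube about its centre by any prescribed ratio, with supports in any larger concentric cube.*

*Proof.* (a) The maps $u^{(j)}=(u_1,\dots,u_j,x_{j+1},\dots,x_d)$ satisfy the same bound, so they are diffeomorphisms. Each $u^{(j)}(u^{(j-1)})^{-1}$ is a split step.

(b) Cut off $u-\mathrm{id}$ at a small distance $\delta$ from the set. The resulting derivative is $O(\delta)$.

(c) Take the polar decomposition of $A_c$ and a cube root of its rotation with angles at most $\pi/3$. This writes $A_c$ as a product of four matrices with positive definite symmetric parts. Their leading minors are positive, so the argument of (a) factors each into $d$ linear steps. Cut off these steps near $c$. Steps in the same direction with disjoint supports merge into one.

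(d) Use the flows of the fields $-(x_j-c_j)\partial_j$, cut off outside the cube. ∎

### 3.2 Splitting a diffeomorphism into boundedly many steps

**Proposition 1.** *Every orientation-preserving diffeomorphism of $\mathbb R^d$ agrees on any compact set with a bounded product.*

An *arc system* is a smooth embedding $\gamma:J\to\mathbb R^d$, where $J\subset\mathbb R$ is a finite union of disjoint compact intervals. A map *straightens* $\gamma$ if it sends $\gamma(t)$ to $(t,0,\dots,0)$ for all $t\in J$.

**Lemma 2.** *An orientation-preserving diffeomorphism $u$ that fixes $J\times\{0\}$ pointwise agrees near this set with a bounded product.*

*Proof.* In coordinates $(t,\xi)\in\mathbb R\times\mathbb R^{d-1}$,
$$Du(t,0)=\begin{pmatrix}1&b(t)\\0&B(t)\end{pmatrix},\qquad\det B(t)>0.$$
By Lemma 1(b), it suffices to match this derivative by a bounded product fixing $J\times\{0\}$. A step $t\mapsto t+\chi(\xi)\,\tilde b(t)\cdot\xi$, with $\chi$ a narrow cutoff, adjusts the first row. It remains to match $B$.

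Extend $B$ to $\mathbb R$, constant near $\pm\infty$. Write $B=OP$, with $O(t)\in SO(d-1)$ and $P(t)$ triangular with positive diagonal. The map $(t,P(t)\xi)$ is a product of $d-1$ steps.

The path $O$ is a product of a bounded even number of smooth paths of reflections $I-2\nu(t)\nu(t)^T$. For $SO(2)$, two suffice. For larger matrices, the first column misses some unit vector $w\ne e_1$ by Sard's theorem. Reflect this column to $w$, then reflect $w$ to $e_1$, and use induction.

For one path $\nu$, put $c(t)=\int_{-\infty}^te^{Ks}\nu(s)\,ds$, where $K$ exceeds the Lipschitz constant of $\nu$. Then $c\cdot c'>0$, so $c$ is an embedding. Choose a smooth $\Phi$ with
$$\Phi(c(t))=-2t,\qquad\nabla\Phi(c(t))=-2c'(t)/|c'(t)|^2$$
on the relevant compact interval. Apply in turn the shears
$$\xi\mapsto\xi+c(t),\qquad t\mapsto t+\Phi(\xi),\qquad\xi\mapsto\xi-c(-t).$$
Their composition sends $(t,0)$ to $(-t,0)$, and the lower right block of its derivative is $I-2\nu\nu^T$. Use this construction for each reflection, reversing the parameter every second time. ∎

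**Lemma 3.** *Let $f$ be a compactly supported diffeomorphism. Suppose that $\gamma$ and $f\gamma$ can each be straightened by $m$ split steps whenever $\gamma$ consists of segments parallel to the last axis. Then $f$ agrees on any compact set $\Omega$ with a product of $m'$ split steps, where $m'$ depends only on $m$ and $d$.*

*Proof.* A grid of mesh $\eta$ in $\mathbb R^n$ consists of the open cubes of side $3\eta/2$ centred on $\eta\mathbb Z^n$. Parity divides them into $2^n$ classes. Within a class, the concentric open cubes of side $2\eta$ are disjoint.

*Claim.* There is $\delta>0$ such that $fqf^{-1}$ is a bounded product whenever $q$ is a split step supported in finitely many disjoint closed boxes of diameter at most $\delta$.

Take finitely many cubes $Q$ of one class, with centres $c$, and put $A_c=D(f^{-1})(c)$. On the enlarged cube, the map
$$x\mapsto c+A_c^{-1}\bigl(f^{-1}(x)-f^{-1}(c)\bigr)$$
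differs from the identity by $O(\eta^2)$, and its derivative differs by $O(\eta)$, uniformly in $c$. For small $\eta$, cutting off gives one map as in Lemma 1(a) that has this form on every $Q$. Follow it by strong contractions from Lemma 1(d), and then by the product from Lemma 1(c). We obtain a bounded product $H$ such that $Hf$ is a scaling followed by a translation on each $f^{-1}(Q)$.

Choose $\delta$ so that $f$ maps each box into a grid cube. Factor $q$ into $2^d$ steps according to the class of that cube. For each factor $q'$ and the corresponding $H$, the map $(Hf)q'(Hf)^{-1}$ is a split step. This proves the claim.

Now let $(-R,R)^d$ contain $\Omega$ and the support of $f$, and let $T$ be translation by $2Re_d$. Then $f=(fTf^{-1})T^{-1}$ on $\Omega$. Write $x=(x',y)$. Let $Y^a$ be a smooth flow on $\mathbb R$, supported in $(-4R,4R)$, with $Y^1(y)=y+2R$ on $[-3R,-R]$. Choose a partition of unity $(\varphi_l)$ on $[-R,R]^{d-1}$, with each $\varphi_l$ supported in finitely many cubes of one class of a grid much finer than $\delta$. Put
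$$s_l(x',y)=\bigl(x',Y^{\varphi_l(x')}(y)\bigr).$$
The product of these $2^{d-1}$ steps is $T$ on $T^{-1}\Omega$, where $f^{-1}$ is the identity. It therefore suffices to factor each $fs_lf^{-1}$.

Let $\Gamma$ be the union of the segments $\{c\}\times[-4R,4R]$ over the centres of the cubes used for $\varphi_l$. By the hypothesis and Lemma 2, $f$ agrees on a neighbourhood $U$ of $\Gamma$ with a product $g$ whose length depends only on $m$ and $d$.

Write $1=\omega_0+\omega_1$ on $[-4R,4R]$, with each $\omega_i\ge0$ smooth and supported in finitely many disjoint short intervals. For $i=0,1$ and $j<d$, run the $j$-th contracting field of these cubes for time $a\omega_i(y)$. The Claim applies to each of the resulting $2(d-1)$ steps. Their product $q$ contracts the cubes by $e^{-a}$ whenever $|y|\le4R$.

For large $a$, the map $s'=qs_lq^{-1}$ is a split step supported in $U$. Hence $fs'f^{-1}=gs'g^{-1}$, and
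$$fs_lf^{-1}=(fqf^{-1})^{-1}\,(gs'g^{-1})\,(fqf^{-1}).\qquad∎$$

**Lemma 4.** *Every arc system is straightened by a bounded product.*

*Proof.* Call $x_1$ the height, and let $\pi$ be the projection that forgets it. If $\pi\gamma$ is an embedding, one shear makes the height of $\gamma(t)$ equal to $t$, and $d-1$ further shears straighten $\gamma$. By Lemma 1(a), we may also replace $\gamma$ by any sufficiently $C^1$-close curve. For $d>3$, general position finishes the proof.

Let $d=3$. If the height is constant on each arc, add $\delta t$ to it, with $\delta$ small. The height then embeds $J$ in $\mathbb R$, and a shear makes $x_2=t$. Such systems can therefore be straightened. By Lemma 3, compactly supported diffeomorphisms that preserve the height are bounded products on compact sets.

For general $\gamma$, join the arcs into one. Perturb it so that $\beta=\pi\gamma$ is an immersion with only finitely many transverse double points, none at an end. Cut $J$ into intervals $J_k=[t_{k-1},t_k]$, $1\le k\le n$, such that $\beta$ is injective on any two consecutive ones. Arrange that each $J_k$ contains at most one parameter of a double point, in its interior. If this is the earlier of the two parameters, let $I_k$ be an open interval around it with closure interior to $J_k$. Otherwise let $I_k=\emptyset$. The compact sets $F_k=\beta([t_0,t_k]\setminus\bigcup_iI_i)$ satisfy
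$$F_{k-1}\cap\beta(J_k)=\{\beta(t_{k-1})\}.$$

We construct embeddings $\beta_k:[t_0,t_k]\to\mathbb R^2$ that equal $\beta$ outside $\bigcup_{i<k}I_i$. Start with $\beta_1=\beta|_{J_1}$. A short initial part of $\beta(J_k)$ meets the image of $\beta_{k-1}$ only in $\beta(t_{k-1})$. Choose a flow tangent to $\beta(J_k)$, with compact support disjoint from $F_{k-1}$, whose time-one map $\psi_k^{-1}$ moves $\beta(J_k)$ into this initial part. Let $\beta_k$ be $\psi_k\beta_{k-1}$ followed by $\beta|_{J_k}$. It is an embedding.

On $J_k$ we have $\beta_n=\Psi_k\beta$, where $\Psi_k=\psi_n\cdots\psi_{k+1}$. The flows give a compactly supported isotopy $\Psi_k^a$, $0\le a\le1$, from the identity to $\Psi_k$ that fixes $F_k$.

Define a new smooth height $z$. If $I_k=\emptyset$, put $z=0$ on $J_k$. Otherwise let $z$ be a bump on $J_k$ that vanishes near the ends and takes its extreme value $z_k=\pm(n+1-k)$ on $I_k$. Choose the sign so that the order of heights at the crossing agrees with $\gamma$. Linear interpolation of the heights is then an isotopy. Extending its velocity to a vertical field gives one split step that takes $\gamma$ to $(z,\beta)$.

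Finally, let $\chi$ be a bump supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. On the plane of height $s$ apply $\Psi_k^{\chi(s-z_k)}$ if $|s-z_k|<\frac12$, and apply the identity at all other heights. A point with parameter $t\in J_i\setminus I_i$ can have height this close to $z_k$ only if $i\le k$. Then $\beta(t)\in F_k$, so the point stays fixed. The new curve thus projects to the embedding $\beta_n$. ∎

*Proof of Proposition 1.* By the disc theorem [14], we may modify the diffeomorphism outside the compact set so that it has compact support. Apply Lemmas 3 and 4. ∎

### 3.3 A universal block

**Proposition 2.** *There is a word, whose matrices have product $I$, with the following property. Every homeomorphism $c$ supported in $(-1,1)^d$ is a uniform limit on $\mathbb R^d$ of networks of this word whose activations equal the identity outside $[-4,4]$.*

We call this word the *universal block*.

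*Proof.* We first approximate a split step $(x,y)\mapsto(x,g_x(y))$ supported in $(-2,2)^d$, where $x\in\mathbb R^{d-1}$.

*Reduction to switches.* For a homeomorphism $u$ supported in $[-2,2]$, put $u^{[a]}(y)=a\,u(y/a)$ and $u^{[0]}=\mathrm{id}$. This operation respects products, and $(u^{[a]})^{[b]}=u^{[ab]}$. A *switch* is a family
$$x\longmapsto u_I^{[a_1(x_1)\cdots a_{d-1}(x_{d-1})]}.$$
Here each $a_j:\mathbb R\to[0,1]$ is smooth and supported in finitely many disjoint closed intervals in $(-3,3)$. The map $u_I$ depends only on the box $I$, formed from these intervals, that contains $x$.

Choose two such functions $\alpha,\beta$ of $x_1$, with short intervals and with $\max(\alpha,\beta)=1$ on $[-2,2]$. Let $u$ and $v$ be the values of $g_x$ when $x_1$ is replaced by the midpoint of its $\alpha$-interval and its $\beta$-interval, respectively. The product
$$v^{[\beta]}\,(v^{[\alpha\beta]})^{-1}\,u^{[\alpha]}$$
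equals $u$ where $\alpha=1$, and $v\,(v^{-1}u)^{[\alpha]}$ where $\beta=1$. It is the identity for $|x_1|\ge2$. It therefore approximates $g_x$ uniformly. Repeat this for each factor in $x_2,\dots,x_{d-1}$. We obtain a product of $3^{d-1}$ switches.

*Approximating a switch.* For $\lambda>0$, put
$$M_x(y)=\frac{y}{\prod_j(a_j(x_j)+\lambda)}+\sum_jm_j(x_j).$$
Choose smooth $m_j$, supported in $(-3,3)$ and constant on the intervals of $a_j$. Arrange that the values $m_I$ of the sum on different boxes are more than $3\lambda^{1-d}+4$ apart. Let $F$ consist of one copy of each $u_I$, translated to $m_I$.

For $x\in I$ and $|y|\le3$, the map $M_x^{-1}FM_x$ equals $u_I^{[\prod(a_j+\lambda)]}$. For $x$ outside the boxes, it moves points by $O(\lambda)$. It thus approximates the switch.

On bounded sets, multiplication of $y$ by $b=b(x_j)>0$ is
$$by=\exp(\log(y+K)+\log b)-Kb$$
for a large constant $K$. Consequently, for every $\delta>0$, there is a chain $C_x$ within $\delta$ of $g_x$ on $[-2,2]$ for all $x$. The chain consists, in a fixed pattern, of compactly supported homeomorphisms of $y$ and of shifts $y\mapsto y+b(x_j)$, with $b$ smooth and supported in $(-3,3)$.

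*Localizing the activations.* Put $C_x^\varepsilon(y)=\varepsilon C_x(y/\varepsilon)$. This map moves points by $O(\varepsilon)$. Let $\psi(y)=\varepsilon y$ on $[-2,2]$, let $\psi$ be the identity outside $[-3,3]$, and interpolate linearly. Then $\psi^{-1}$ is 1-Lipschitz on each side of $[-2\varepsilon,2\varepsilon]$.

The map $\psi^{-1}C_x^\varepsilon\psi$ is within $\delta$ of $g_x$ on $[-2,2]$. For $y\ge2$, monotonicity gives $C_x^\varepsilon\psi(y)\ge\varepsilon(2-\delta)$, so the error is at most $\delta+O(\varepsilon)$. The case $y\le-2$ is symmetric.

For small $\varepsilon$, the map $\zeta=\mathrm{id}+\varepsilon b$ is increasing. The shift by $\varepsilon b(x_j)$ is then the composition of
$$y\mapsto y-x_j,\qquad x_j\mapsto\zeta(x_j),\qquad y\mapsto y+x_j,\qquad x_j\mapsto\zeta^{-1}(x_j).$$
This gives a word of the required kind for each direction. Concatenating these words, and using identity activations to skip unneeded ones, handles any bounded product of steps supported in $(-2,2)^d$.

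*General $c$.* Let $s$, from Lemma 1(d), be supported in $Q=[-\frac32,\frac32]^d$ and strongly contract $[-1,1]^d$. Then $sc^{-1}s^{-1}$ is close to the identity, so $csc^{-1}s^{-1}$ is close to $c$. By (F1) and Proposition 1, it is in turn close to $HsH^{-1}s^{-1}$ for a bounded product $H$ that approximates $c$ on $Q$.

Cut off the steps of $H$ without changing $H|_Q$. Then conjugate all steps by a coordinatewise diffeomorphism that fixes $[-\frac74,\frac74]^d$ pointwise and moves their supports into $(-2,2)^d$. This does not change $HsH^{-1}s^{-1}$, and the first part applies. ∎

### 3.4 Correcting errors near finitely many points

We now work on $\mathbb T$. The *trajectory* of a point is the sequence of its images at the inputs of the activation layers. Two points are *separated* at a layer if their images there differ in every coordinate.

The *mixer* is the word consisting of $2d+1$ copies of the Pascal matrix, whose entries are $\binom{i+j-2}{i-1}$. This matrix has determinant 1, and all its minors are positive. We perturb each smooth activation of a mixer by following it with
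$$t\mapsto t+\theta_0+\theta_1\cos2\pi t+\theta_2\sin2\pi t,$$
using separate small parameters for each neuron. A set has *dimension at most $m$* if it lies in a countable union of submanifolds of dimension at most $m$. Negative dimension means that it is empty.

**Lemma 5.** *Let $X$ be a set of pairs of distinct points, of dimension at most $m$. Let $Y\subset\mathbb T\times\mathbb T$ be a finite union of submanifolds of codimension $l$. For almost every perturbation, the pairs in $X$ that the mixer maps into $Y$ have dimension at most $m-l$.*

*Proof.* If a pair differs in some coordinate, the parameters of that neuron move the two values independently. The Pascal matrix has no zero entry. Hence each coordinate difference at the next layer depends submersively on the parameters of the present layer. By parametric transversality, the pairs that are unseparated at all of the layers $1,\dots,j$ have dimension at most $2d-j$, for almost every perturbation. So every pair is separated at some layer.

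For pairs separated at a given layer, the output pair depends submersively on the parameters of that layer. Apply parametric transversality to each layer, and then Fubini's theorem. ∎

Fix an integer $n\ge1$ and $0\le k\le d$. Define the finite unions of subtori
$$A_k=\{x:\text{at least }d-k\text{ coordinates lie in }\tfrac1n\mathbb Z\},$$
$$D_k=\{x:\text{at least }k\text{ coordinates lie in }\tfrac1n(\mathbb Z+\tfrac12)\}.$$
The first has dimension $k$, and the second has codimension $k$.

Let $E_{ij}$ be the elementary matrix that adds $x_j$ to $x_i$. The *$k$-th stage* is the concatenation of the following words, none of which depends on $n$:

1. a mixer;
2. the pairs $E_{ij},E_{ij}^{-1}$ for all $i>k\ge j$;
3. the pairs $E_{ji},E_{ji}^{-1}$ for all $i>k\ge j$;
4. $4d+9$ universal blocks, each preceded by a mixer;
5. a last mixer.

Items 2–4 form its *middle part*.

**Lemma 6.** *Every nonempty open set of parameters of the $k$-th stage contains a smooth $p$ for which $g=N(p)$ has the following properties. The set $Z=A_k\cap g^{-1}(D_k)$ is finite. Its points are pairwise separated at every layer of the middle part. In the universal blocks, all activations are translations near the coordinates of the trajectories of $Z$.*

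*Proof.* Start with a smooth $p$. Failure of separation in the middle part is a finite union of conditions of codimension one. By Lemma 5 for the first mixer, the pairs in $A_k$ with this defect have dimension at most $2k-1$. By Lemma 5 for the last mixer, none of them is mapped into $D_k\times D_k$.

Using the translations in the last layer, we also make $g(A_k)$ meet $D_k$ transversally, and only away from the crossings of their subtori. This gives the first two properties. A $C^1$-small change makes all activations affine near the trajectories of $Z$, without changing $Z$.

*A path of slopes.* Fix $z\in Z$, and use coordinates centred on its trajectory. Locally $A_k$ and $D_k$ are linear subspaces, and $g$ is a linear map determined by the slopes of the activations. We claim that the slopes in the middle part can be deformed, keeping transversality, until those in the universal blocks equal 1. For $k=0,d$ this is clear, so let $0<k<d$.

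Interpolate the slopes in the universal blocks linearly, with parameter $s\in[0,1]$. In items 2 and 3, conjugate each matrix by a variable positive diagonal matrix, which we absorb in the adjacent slopes. Each off-diagonal entry $\pm1$ then becomes an arbitrary number of the same sign.

All minors of the derivative of the first mixer are positive, so it maps $A_k$ to a graph over the first $k$ coordinates. Item 2 turns this into the graph of an arbitrary matrix $X$. Up to a fixed diagonal factor, item 3 acts as $\left(\begin{smallmatrix}I&Y\\0&I\end{smallmatrix}\right)$, with $Y$ arbitrary. The pair $(X,Y)$ is an affine function of the variable entries, and it maps their orthant onto the whole space.

Let $(P_1(s),P_2(s))$ be the matrix of rank $k$ that gives the equations of $D_k$, pulled back through the remaining factors. Transversality means
$$\det(P_1+MX)\ne0,\qquad M=P_1Y+P_2 .$$
Fix $s$ and a sign. Suppose that $M$ has rank $r\ge1$. After row operations, $r$ rows of $P_1+MX$ are arbitrary, and the others are fixed and independent. So the set of $X$ with the given sign of the determinant is nonempty and connected.

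The equation $M=0$ holds for at most one $Y$, in a space of dimension $k(d-k)\ge2$. Hence the set of $(X,Y)$ with the given sign is nonempty and connected. Its preimage in the orthant is also connected, since the affine map is open and has convex fibres. These sets, for $s\in[0,1]$, form an open set with nonempty connected fibres. That set is path connected, which proves the claim.

*Realizing the path.* Let $\lambda(\tau)$, $0\le\tau\le1$, be one slope along a smooth such path, and let $L(\tau)$ be the resulting linear map of the whole stage. Near $0$, replace the corresponding activation by
$$t\mapsto\lambda(\tau(t))\,t,\qquad\tau(t)=\chi\bigl(\delta\log(r_0/|t|)\bigr),$$
where $\chi$ increases smoothly from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. For small $\delta$, this function is smooth with positive derivative.

The quantity $|t|\,|\log(|t|/r)|$ is $O(r)$ when $|t|=O(r)$. Near $z$, the new network is therefore
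$$x\mapsto L(\tau(|x|))x+O(\delta|x|).$$
By transversality, no new intersection appears near $z$ when $\delta$ is small. None appears elsewhere when $r_0$ is small. Separation allows us to treat all points of $Z$ at once. ∎

The order of the quantifiers in the next lemma is essential.

**Lemma 7.** *Let $\mathcal U$ be a nonempty open set of parameters of the $k$-th stage. There are open sets $U$ and $O\supset A_k$, and compact sets $C\subset U$ and $K\subset\mathbb T\setminus D_k$, with the following property. For every $\rho_1>0$ there is $h_1\in G$ such that, for every $\rho>0$, some $h\in N(\mathcal U)$ satisfies:*

*(i) $h(O\setminus C)\subset K$;*

*(ii) $h$ and $h^{-1}$ are uniformly within $\rho_1$ of $h_1$ and $h_1^{-1}$, respectively;*

*(iii) $hc\in V(\rho)N(\mathcal U)$ for every $c\in G$ supported in $U$.*

*Proof.* Take $g$ and $Z$ from Lemma 6. If $Z$ is empty, take $U=C=\emptyset$ and $h=h_1=g$. Otherwise let $B(r)$ be the open $r$-neighbourhood of $Z$.

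*What one block can do.* Changing the activations of the $j$-th universal block replaces $g$ by $gv_j$ for some $v_j\in G$. We say that the block *realizes* $v_j$. Changing all blocks replaces $g$ by $gv_{4d+9}\cdots v_1$.

Let $\mu_j(x)$ be the least distance, over the layers of block $j$, between a coordinate of the trajectory of $x$ and the same coordinate of a trajectory of $Z$. There are constants $R>0$ and $\Lambda\ge1$ with the following property. For small $r$, any $c$ supported in $B(r)$ and any $\delta>0$, block $j$ realizes a map $v$ with
$$\|v\|\le\Lambda r,\qquad v=\mathrm{id}\ \text{ on }\{\mu_j>\Lambda r\},\qquad\operatorname{dist}(vx,cx)<\delta\ \text{ on }B(4R). \tag{2}$$
Indeed, in coordinates centred on a trajectory of $Z$, the block has identity activations near $0$. Transport $c$ to the input of the block and insert the rescaled activations from Proposition 2. Separation allows this for all points of $Z$ independently. The changes are supported in intervals of length $O(r)$, and the unchanged layers are smooth. This gives (2).

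Put $\Lambda_1=2(d+2)\Lambda$. Choose $0<a<\operatorname{dist}(A_k\setminus B(R/2),g^{-1}D_k)$. Choose $\kappa$ with $4\Lambda_1\kappa<\min(R,a/2)$, and so small that (2) is available within $\mathcal U$ for all $r\le2\kappa$.

With some slack in the constants, these facts survive a sufficiently small perturbation of the mixers, with $Z$ kept fixed. So does the disjointness of $A_k\setminus B(\kappa/4)$ and $g^{-1}D_k$. Apply Lemma 5 successively to the mixers preceding the blocks, using pairs $(x,z)$ with $x\notin Z$ and $z\in Z$. Each condition $\mu_j(x)=0$ then lowers the dimension by one. We may therefore assume that
$$\text{no }x\notin Z\text{ satisfies }\mu_j(x)=0\text{ for }d+1\text{ different blocks}. \tag{3}$$

*A chain of contractions.* Fix two disjoint runs of $d+2$ consecutive blocks. We claim that for $0<r\le\kappa$ and $\varepsilon>0$ there are $r'\in(0,r)$ and maps $S,E$, realized by the first and second runs, such that:

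- (a) $\|S\|,\|E\|\le\Lambda_1r$ and $S(B(r))\subset B(r')$.
- (b) $ES$ moves points of $B(2R)$ by less than $\varepsilon$. Hence $(ES)^{-1}$ moves points of $B(R)$ by less than $\varepsilon$.
- (c) If $x\notin B(R)$ and $\operatorname{dist}(x,y)\le2\Lambda_1r'$, then $\operatorname{dist}(Ex,Ey)<\varepsilon$ and $\operatorname{dist}(S^{-1}x,S^{-1}y)<\varepsilon$.

Thus $E$ magnifies $B(r')$ to roughly the size $r$, while away from $Z$ it keeps displacements of size $r'$ small.

We construct $E=E_{d+1}\cdots E_0$ and $S=S_0\cdots S_{d+1}$, with radii $r=r_{d+2}>\dots>r_0=r'$. By (3) and compactness, we can choose $r_{d+1}$ so small that the following holds. For every $x\notin B(R)$ and any $d+1$ blocks, one of these blocks has $\mu>2\Lambda r_{d+1}$ throughout the ball of radius $4\Lambda_1r_{d+1}$ about $x$.

Proceed from $j=d+1$ down to $0$. For $j\le d$, choose $r_j$ so small that both $E_{d+1}\cdots E_{j+1}$ and $(S_{j+1}\cdots S_{d+1})^{-1}$ map points at distance at most $4\Lambda_1r_j$ to points at distance less than $\varepsilon$. For every $j$, let $c_j$ be supported in $B(2r_{j+1})$ and contract $B(r_{j+1})$ into $B(r_j/2)$. Obtain $S_j$ and $E_j$ from (2), applied to $c_j$ and $c_j^{-1}$.

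The accuracy $\delta$ is chosen after all maps of higher index. We can therefore ensure that $S_j(B(r_{j+1}))\subset B(r_j)$, and that inserting $E_jS_j$ changes the partial product by less than $\varepsilon/(d+2)$ on $B(2R)$. This gives (a) and (b).

For (c), choose $j\le d$ such that the block of $E_j$ has the property above at $x$. The images of $x$ and $y$ under $E_{j-1}\cdots E_0$ are within $4\Lambda_1r_j$ of each other and of $x$. By (2), $E_j$ fixes both images. The choice of $r_j$ now gives (c) for $E$. The argument for $S^{-1}$ is the same.

*Conclusion.* Divide the blocks, in order, into two runs, one central block and two more runs. Apply the claim to the outer runs with $(\kappa,\varepsilon_1)$, obtaining $r',S,E$. Apply it to the inner runs with $(r',\varepsilon_2)$, obtaining $r'',S',E'$. Put
$$h_1=gES,\qquad h=gEE'S'S,\qquad U=B(\kappa),\qquad C=\overline{B(\kappa/2)} .$$
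Here $\varepsilon_1$ is chosen in terms of $\rho_1$, and $\varepsilon_2$ afterwards in terms of $E$, $S$ and $\rho$.

For small $\varepsilon_2$, the map $EE'S'$ is within $\varepsilon_1$ of $E$. On $B(R)$ this follows from (b) for the inner runs. Elsewhere it follows from (c) for the outer runs, because $\|E'S'\|\le2\Lambda_1r'$. Likewise $S^{-1}(E'S')^{-1}$ is within $\varepsilon_1$ of $S^{-1}$. This proves (ii).

For (i), choose $a'\in(0,a]$ below $\operatorname{dist}(A_k\setminus B(\kappa/4),g^{-1}D_k)$. Let $O$ be the neighbourhood of $A_k$ of radius $\min(a',\kappa)/4$, and assume $2\varepsilon_1<a'/2$. Let $x\in O\setminus C$. If $x\in B(R)$, its distance from $g^{-1}D_k$ exceeds $3a'/4$, and $g^{-1}h$ moves it by less than $a'/2$. Otherwise that distance exceeds $3a/4$, and it moves by at most $4\Lambda_1\kappa<a/2$. So we may take
$$K=g\bigl(\{x:\operatorname{dist}(x,g^{-1}D_k)\ge a'/4\}\bigr).$$

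For (iii), the map $\tilde c=(S'S)c(S'S)^{-1}$ is supported in $B(r'')$. Let the central block realize $v$ as in (2) for $\tilde c$. Then $E'v$ is within $\varepsilon_2$ of $E'\tilde c$. This holds on $B(R)$ for small $\delta$, and elsewhere by (c). For small $\varepsilon_2$, the network $gEE'vS'S$ is therefore within $\rho$ of $gEE'\tilde cS'S=hc$. ∎

### 3.5 Correcting errors on the whole torus

**Proposition 3.** *There is a word with the following property. For every nonempty open set $\mathcal U$ of parameters there is $\kappa>0$ such that, for every $\rho>0$, some $h\in N(\mathcal U)$ satisfies*
$$V(\kappa)\,h\,V(\kappa)\subset V(\rho)\,N(\mathcal U). \tag{4}$$

*Proof.* First concatenate the stages $k=d,d-1,\dots,0$. For this word we prove two one-sided versions of (4), with left sides $hV(\kappa)$ and $V(\kappa)h$. They need not use the same $h$.

*Covering all trajectories.* Shrink $\mathcal U$ to a product of open sets, one for each stage, and choose $n$ large. Do this so that following the last layer of each stage by an activation layer that moves coordinates by at most $1/n$ keeps the parameters in the original $\mathcal U$.

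Lemma 7 gives sets $U_k,O_k,C_k,K_k$. Note that $O_d=\mathbb T$ and $K_0=\emptyset$. Choose open sets $U_k'\supset C_k$ and $O_k'\supset A_k$ with closures in $U_k$ and $O_k$, and put $O'_{-1}=\emptyset$.

For $k\ge1$, every point of $K_k$ has at least $d-k+1$ coordinates bounded away from $\frac1n(\mathbb Z+\frac12)$. An activation layer that nearly rounds coordinates to $\frac1n\mathbb Z$ therefore maps $K_k$ into $O'_{k-1}$. Append this fixed layer to stage $k$. The maps $H_k$ provided by Lemma 7 then satisfy (ii), (iii) and
$$H_k(O_k\setminus C_k)\subset O'_{k-1}. \tag{5}$$
Put $h=H_0\cdots H_d$. Let $\Pi$ be the set of products $(H_0c_0)\cdots(H_dc_d)$ with $c_k$ supported in $U_k'$.

*Errors at the input.* We choose $\kappa_k$ for $k=0,\dots,d$, starting from $\kappa_{-1}=1$. Apply Lemma 7 to stage $k$ with $\rho_1=\kappa_{k-1}/3$. By (ii) and the continuity of $h_1$, there is $\varepsilon>0$, independent of $\rho$, with $H_kV(\varepsilon)H_k^{-1}\subset V(\kappa_{k-1})$. Let $\kappa_k$ come from (F3), applied with this $\varepsilon$ to
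$$\overline{O_k'}\subset(O_k\setminus C_k)\cup U_k' .$$
By (5), every $e\in V(\kappa_k)$ supported in $\overline{O'_k}$ satisfies $H_ke=e'H_kc_k$. Here $c_k$ is supported in $U_k'$, and $e'\in V(\kappa_{k-1})$ is supported in $O'_{k-1}$. Iterating from $k=d$ gives $hV(\kappa_d)\subset\Pi$.

*Errors at the output.* Here we choose $\kappa_k$ for $k=d,\dots,0$, starting from $\kappa_{d+1}=1$. Let $\delta$ come from (F3), applied with $\varepsilon=\kappa_{k+1}$ to
$$(\mathbb T\setminus O_k)\cup C_k\subset U'_k\cup(\mathbb T\setminus\overline{O_k'}).$$
Take $\rho_1=\delta/3$. By (ii) for inverses, there is $\kappa_k$, independent of $\rho$, with $H_k^{-1}V(\kappa_k)H_k\subset V(\delta)$. By (5), every $e\in V(\kappa_k)$ supported outside $O'_{k-1}$ satisfies $eH_k=H_kc_ke'$. Here $c_k$ is supported in $U_k'$, and $e'\in V(\kappa_{k+1})$ is supported outside $O_k'$. Iterating from $k=0$ gives $V(\kappa_0)h\subset\Pi$.

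*Realizing $\Pi$.* In either case, we now choose the $H_k$ so that $\Pi\subset V(\rho)N(\mathcal U)$. Put $\varepsilon_0=\rho$. For $k=0,\dots,d$, choose $H_k$ with accuracy $\varepsilon_k/2$ in (iii). Then choose $\varepsilon_{k+1}<\operatorname{dist}(U_k',\mathbb T\setminus U_k)$ with $H_kV(\varepsilon_{k+1})H_k^{-1}\subset V(\varepsilon_k/2)$.

Suppose that the stages before stage $k$ compute $s(H_{k+1}c_{k+1})\cdots(H_dc_d)$, with $s\in V(\varepsilon_{k+1})$. Since $sc_ks^{-1}$ is supported in $U_k$, stage $k$ can compute $s'H_ksc_ks^{-1}$ with $s'\in V(\varepsilon_k/2)$. The composition is
$$(s'H_ksH_k^{-1})\,(H_kc_k)\cdots(H_dc_d),$$
and its first factor lies in $V(\varepsilon_k)$. Induction proves both one-sided versions.

*Both sides.* Concatenate two copies of the word. Use the input version for the first and the output version for the second, with a common constant $2\kappa$. Let $\rho<\kappa$. Choose $h''$ for the second copy with accuracy $\rho/2$. Then choose $h'$ for the first copy with an accuracy $\rho'$ such that $h''V(\rho')h''^{-1}\subset V(\rho/2)$.

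Let $e,e'\in V(\kappa)$. The first copy computes $sh'e$ with $s\in V(\rho')$. Put $t=h''sh''^{-1}$. Since $te't^{-1}\in V(2\kappa)$, the second copy computes $s'te't^{-1}h''$ with $s'\in V(\rho/2)$. The composition is $s't\,e'h''h'e$. This proves (4) with $h=h''h'$. ∎

### 3.6 Removing the error

**Proposition 4.** *There are a word and $\kappa>0$ such that every element of $V(\kappa)$ is exactly a network of this word.*

*Proof.* Let $N$ be the network map from Proposition 3, and let $\mathcal P$ be its parameter space, with a complete metric. Call $\kappa$ *valid* for $\mathcal U$ if it has the property in that proposition. Smaller constants remain valid.

Let $\kappa_1$ be valid for $\mathcal U_1=\mathcal P$. Choose $p_2,p_3\in\mathcal P$ and an open neighbourhood $\mathcal U_2$ of $p_2$ with $N(\mathcal U_2)^{-1}N(p_2)\subset V(\kappa_1)$. Let $\kappa_2$ be valid for $\mathcal U_2$, and put $\mathcal U_3=\mathcal P$. Choose $h_1\in N(\mathcal U_1)$ satisfying (4) with $\rho=\kappa_2$. Put $f_0=N(p_3)N(p_2)h_1$.

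Fix $f\in f_0V(\kappa_1)$. We show that $f$ is a product of three networks. Put $N_1=N_2=N$ and $N_3=f^{-1}N$. The map $N_3$ also has the property of Proposition 3, since conjugation by $f$ is continuous. For $(a,b,c)=(1,2,3)$, our choices give
$$N_b(\mathcal U_b)^{-1}N_c(p_c)^{-1}\subset V(\kappa_b)N_a(\mathcal U_a),\qquad p_c\in\mathcal U_c,\qquad\kappa_b\text{ valid for }\mathcal U_b. \tag{6}$$

Assume (6) for some cyclic ordering $(a,b,c)$. Replace $\mathcal U_c$ by a smaller open neighbourhood of $p_c$, with closure in the old one, such that
$$N_c(\mathcal U_c)^{-1}N_c(p_c)\subset V(\kappa_b).$$
Choose a valid $\kappa_c$ for it. Then choose $h_b\in N_b(\mathcal U_b)$ with
$$V(\kappa_b)h_bV(\kappa_b)\subset V(\kappa_c)N_b(\mathcal U_b).$$
By (6), there are $p_a\in\mathcal U_a$ and $e\in V(\kappa_b)$ with
$$N_c(p_c)\,h_b\,e\,N_a(p_a)=\mathrm{id}. \tag{7}$$
It follows that
$$N_c(\mathcal U_c)^{-1}N_a(p_a)^{-1}=N_c(\mathcal U_c)^{-1}N_c(p_c)\,h_b\,e\subset V(\kappa_c)N_b(\mathcal U_b).$$
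This is (6) for $(b,c,a)$.

Repeat indefinitely, with the diameters of the sets $\mathcal U_i$ and the constants $\kappa_i$ tending to zero. By completeness, each nested sequence shrinks to a point $p_i^*\in\mathcal P$. In particular, the limiting activations are homeomorphisms. Passing to the limit in (7) gives
$$f=N(p_3^*)N(p_2^*)N(p_1^*).$$

Thus $V(\kappa_1)\subset f_0^{-1}N(\mathcal P)^3$. The inverse of a network is a network of the reversed word of inverse matrices, so one word represents this whole set. ∎

### 3.7 Proof of Theorems 1 and 2

*Proof of Theorem 1.* For $d=1$ take $\sigma=f$. Let $d\ge3$.

We may assume that $f$ has compact support. Indeed, suppose that $u$ is the identity on a ball. Choose a compactly supported homeomorphism $s$ that moves a given compact set into this ball. Then $us^{-1}u^{-1}s$ has compact support and equals $u$ on that set. Apply this to each factor in (F2).

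After rescaling, $\Omega$ and the support of $f$ lie in a ball of diameter less than $\min(\kappa,\frac14)$, with $\kappa$ from Proposition 4. Then $f$ defines an element of $V(\kappa)$, which is a network on $\mathbb T$. Lift its activations to increasing homeomorphisms of $\mathbb R$. On the ball, the lifted network equals $f$ up to a constant integer translation. Absorb this translation and the rescaling in the first and last activation layers.

On $\Omega$, each neuron uses its activation $\sigma_i$ only on a compact interval. Translate these finitely many graphs so that they follow one another in increasing order, and join them linearly. This gives one increasing homeomorphism $\sigma$ with $\sigma_i(t)=\sigma(t+b_i)-b_i'$ on the relevant intervals. The constants $b_i,b_i'$ determine the biases in (1). ∎

*Proof of Theorem 2.* Below width $d$, the first affine map is not injective on a cube. For $d=2,4$, Theorem 1 applied to $f\times\mathrm{id}_{\mathbb R}$ shows that width $d+1$ suffices. It remains to exclude width $d$ in these two dimensions. By perturbing its weights and activation, any network of width $d$ with a continuous monotone activation is a locally uniform limit of networks of the same depth whose layers are diffeomorphisms.

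Let $d=2$. Follow the direction of the segment between two moving points, and lift its angle to $\mathbb R$. An invertible affine map increases the oscillation of this angle by at most $2\pi$. The same holds for an increasing activation layer, which keeps every direction in its quadrant. A decreasing layer is an increasing one followed by $-I$. So along the pairs $(0,t)$, $r\le t\le1$, the oscillation after a network of depth $L$ is at most $2\pi(2L+1)$.

For the homeomorphism $z\mapsto ze^{i/|z|}$ of $\mathbb C$, with $0\mapsto0$, the oscillation is $1/r-1$, which is unbounded. This map is therefore not a network of width 2 on the unit disc.

Let $d=4$. We recall why not every homeomorphism is a limit of diffeomorphisms, a phenomenon established in [18]. Let $X\subset\mathbb R^4$ be an open set that is homeomorphic but not diffeomorphic to $\mathbb R^4$ [19], and let $\varphi:\mathbb R^4\to X$ be a homeomorphism. Suppose that $\varphi$ were a uniform limit of smooth embeddings on each closed ball. Then every compact subset of $X$ would lie inside a smoothly embedded ball in $X$. The disc theorem would make $X$ diffeomorphic to $\mathbb R^4$.

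So approximation fails on some closed ball. By the generalized Schoenflies theorem [20], the restriction of $\varphi$ to this ball extends to a homeomorphism of $\mathbb R^4$. On that ball it is not a network of width 4. ∎

## 4 Discussion

Theorem 1 also applies to maps that are not invertible. Extend a continuous $F:[0,1]^n\to\mathbb R^m$ to $\mathbb R^n$. Then $(x,y)\mapsto(x,y+F(x))$ is a homeomorphism. If $n+m\ne2,4$, the map $F$ is thus exactly a network of width $n+m$ and fixed depth, with an increasing activation. For $m=1$, no smaller width suffices even for approximation [21].

An exact representation must adapt $\sigma$ to the target, but an approximation need not. Let $\sigma$ contain translates of the graphs of all strictly increasing piecewise linear functions on compact intervals with rational vertices. With this one activation and the weights of Theorem 1, varying only the biases approximates every orientation-preserving homeomorphism. Alternatively, replace each activation by a width-one leaky-ReLU network from [1]. For $d\ne2,4$, the approximation theorem of [1] then holds with all weight matrices diagonal, apart from a number that depends only on $d$.

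The result has limitations. The activation is only shown to be continuous, and our depth bound is exponential in $d$. The proof gives no training method. For $d=2,4$, our counterexamples are general homeomorphisms, and we do not know whether every Lipschitz flow map is exactly a network of width $d$.

## 5 Conclusion

Outside dimensions 2 and 4, the orientation-preserving homeomorphisms of $\mathbb R^d$ are, on compact sets, exactly the vanilla networks of width $d$ with one fixed sequence of weights and an increasing activation. For flow maps, this removes the discretization error and makes the depth independent of the vector field and the time horizon. The least possible depth and the best regularity of the activation remain open.
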